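# Anytime Cascade Popularity Prediction via a Single Forecast Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-exciting model of an information cascade yields a popularity forecast for every horizon, whereas a regression model is usually trained for just one. We ask how much of the former is contained in the latter, and show that one horizon contains all of it. Consider a marked Hawkes process whose branching factor is at most one or whose mean excitation function is non-increasing. Its conditional mean count at a single horizon, within which some excitation occurs, characterizes it among all simple point processes with the same unpredictable marks. We recover the process explicitly from non-increasing forecast weights, through the ladder heights of a random walk. We also find the best constant by which excess squared prediction error at one horizon bounds that at any other, whatever process generates the data. As a result, minimizing prediction error at one horizon is optimal up to a constant factor at each other horizon. Likelihood maximization has no such guarantee.

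## 1. Introduction

*Anytime popularity prediction* is the task of forecasting the size of a cascade for any observation duration and any forecast horizon. Zhang, Aravamudan & Anagnostopoulos (2022) address it with the conditional mean count of a Marked Hawkes Point Process (MHPP). Their method, CASPER, rests on two premises. The first is that one fitted process serves all horizons, while regression approaches need a new model for each. The second is that the process should be fitted by minimizing prediction error rather than by maximizing likelihood. Accordingly, CASPER's loss ranges over the horizons between all pairs of observed events.

This raises a question: *how many horizons does it take to determine all the others?* Suppose that an MHPP's one-hour forecast is the true conditional mean, whenever it is issued. Must its one-minute and one-week forecasts be correct too? Must the cascade be a Hawkes process at all?

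Familiar examples suggest not. Autoregressions with coefficients $a$ and $-a$ have the same two-step predictor. A Poisson process has the same one-hour forecast as any other Poisson process with an hourly periodic rate of the same average. We show that self-excitation removes this ambiguity.

We make two contributions. First, Theorem 4.3 shows that one horizon determines the entire law of the cascade. The cascade is not assumed to be Hawkes, to be stationary, or even to have an intensity. Theorem 4.4 supplies the inverse map: a fixed-horizon linear rule with non-increasing weights is correct for exactly one process, which we construct. Proposition 4.5 shows that, for general excitation functions, branching factor one is the exact threshold.

Second, Theorem 5.1 makes the characterization quantitative, with the optimal constant. It yields a guarantee for predictive training under arbitrary misspecification (Corollary 5.2). Proposition 6.1 shows that likelihood training admits no such guarantee, even within the exponential model used by CASPER.

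Section 2 reviews related works and Section 3 fixes the setting. Sections 4 and 5 present the two contributions, Section 6 treats the tweet model, and Section 7 concludes. Proofs are in Appendix A.

## 2. Related Works

Watanabe (1964) characterized the Poisson process by its compensator, and Jacod (1975) showed that the compensator determines the law of a general marked point process. These results use forecasts over infinitesimal horizons. Theorem 4.3 is a counterpart for a fixed positive horizon, and it is false for the Poisson process. Bacry & Muzy (2016) recover the excitation function from second-order statistics by solving a Wiener–Hopf equation, under the assumption that the process is a stationary Hawkes process.

The closest work on popularity prediction is that of Haimovich et al. (2022). For exponential excitation, they extend a forecast at a reference horizon to all horizons using a separately estimated growth exponent. They assess the resulting loss of accuracy empirically. Our results cover general excitation functions and data that do not follow the model.

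Multi-step and one-step training have been compared extensively for linear time series and dynamical systems (Chevillon, 2007; McElroy, 2015; Somalwar et al., 2026). We are not aware of a single-horizon characterization of a point process, or of a distribution-free comparison between horizons like Theorem 5.1, in these literatures.

Our tools are classical. Locating the zeros of a transform by monotonicity is the idea of the Eneström–Kakeya theorem and its integral form (Pólya, 1918). Solving a forward-looking equation by excluding explosive solutions is standard in rational expectations models (Blanchard & Kahn, 1980). There, non-explosiveness is imposed; here it follows from the non-negativity of counts. The inversion uses the Wiener–Hopf factorization of random walks (Feller, 1971).

## 3. Marked Hawkes Point Process

We keep the model separate from the data. A *cascade* is a finite or infinite random sequence of events $(t_i,m_i)$, with $0<t_1<t_2<\cdots$ and marks in a standard Borel space. Its count on $(0,t]$ is $N(t)$ and its history is $\mathcal H_t$. A *model* consists of a base intensity $b$, excitation functions $\phi_m$ and a mark distribution $g$. On any cascade, it defines

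$$\lambda^*(t)\triangleq b(t)+\sum_{t_i<t}\phi_{m_i}(t-t_i).\tag{1}$$

The model's MHPP is the cascade with conditional intensity $\lambda^*(t)g(dm)$. The influence of an initial post at time $0$ is included in $b$. We assume throughout:

**A.1** The functions $b$ and $\phi_m$ are non-negative and jointly measurable, each $\phi_m$ is integrable, and $\sup_t\int_t^{t+1}b<\infty$. The mean excitation function $\phi\triangleq\mathbb E_m\{\phi_m\}$ has a finite *branching factor* $\gamma\triangleq\int_0^\infty\phi$.

**A.2** The cascade has $\mathbb E\{N(t)\}<\infty$ for all $t$. Its marks are unpredictable: given $t_i$ and all earlier events, $m_i$ has law $g$.

Functions on $\mathbb R^+$ are extended by zero, and $\hat f(z)\triangleq\int_0^\infty e^{-zx}f(x)\,dx$. Let $\psi\triangleq\sum_{k\ge1}\phi^{*k}$, which is locally integrable, and let

$$R(x)\triangleq1+\int_0^x\psi,\qquad\text{so that}\qquad R=1+\phi*R\ \text{ on }\mathbb R^+.\tag{2}$$

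Thus $R(x)$ is the expected size, at age $x$, of the family started by one event. For a horizon $\tau>0$, put

$$k_\tau(s)\triangleq R(\tau-s)\mathbf 1_{(0,\tau]}(s),\qquad T_\tau f(a)\triangleq\int k_\tau(s)f(a+s)\,ds,\qquad K_\tau(z)\triangleq\int k_\tau(s)e^{zs}ds.$$

The model's forecast of $N(t+\tau)$, issued at time $t$, is

$$P_\tau(t)\triangleq N(t)+T_\tau b(t)+\sum_{t_i\le t}T_\tau\phi_{m_i}(t-t_i).\tag{3}$$

Its *bias* on a given cascade, taken in a jointly measurable version, is

$$e_\tau(t)\triangleq\mathbb E\{N(t+\tau)\mid\mathcal H_t\}-P_\tau(t).$$

The bias vanishes on the model's own MHPP (see Lemma A in the appendix). When marks only rescale the excitation function, Eq. (3) is the conditional mean in Theorem 4.7 of Zhang et al. (2022).

Define the growth rate $r$ by $r=0$ if $\gamma\le1$, and by $\hat\phi(r)=1$ otherwise. Our condition on the distinguished horizon $\Delta$ is the following.

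**A.3** The function $e^{-rx}R(x)$ is non-decreasing and not constant on $[0,\Delta]$.

**Proposition 3.1.** *Suppose that $\int_0^\Delta\phi>0$. If $\gamma\le1$, or if $\phi$ is non-increasing, then A.3 holds.*

Hence exponential and decreasing power-law models satisfy A.3 for every horizon and every branching factor.

## 4. Single-Horizon Forecasts

### 4.1. One Horizon Determines the Law

The forecast weights $T_\Delta\phi$ depend non-linearly on $\phi$, because $R$ depends on $\phi$. The first lemma expresses this dependence as a factorization.

**Lemma 4.1** (Factorization)**.** *Let $k$ be integrable on $[0,\Delta]$ and $w$ integrable on $\mathbb R^+$. Then*

$$\big(1-\hat\phi(z)\big)\int_0^\Delta k(s)e^{zs}ds=\frac{e^{z\Delta}-1}{z}-\hat w(z),\qquad\operatorname{Re}z>0,\tag{4}$$

*if and only if $k=k_\Delta$ and $w=T_\Delta\phi$ almost everywhere.*

The first factor has no zeros to the right of $\operatorname{Re}z=r$. The next lemma places all zeros of the second factor strictly to the right of that line.

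**Lemma 4.2** (Zero-Free Half-Plane)**.** *Under A.3, there is $\sigma_0>r$ such that*

$$\inf_{\operatorname{Re}z\le\sigma_0}(1+|z|)\,|K_\Delta(z)|>0.$$

Informally, a departure from the model that is invisible at horizon $\Delta$ must oscillate with an amplitude that outgrows the cascade. Non-negative counts leave no room for it.

**Theorem 4.3** (Characterization)**.** *Let a model satisfy A.3. Suppose that a cascade satisfies*

$$\mathbb E\{N(t+\Delta)\mid\mathcal H_t\}=P_\Delta(t)\quad\text{almost surely, for almost every }t\ge0.$$

*Then the cascade has the law of the model's MHPP.*

### 4.2. Recovering the Process

Now suppose that no model is given. We have only a linear rule for horizon $\Delta$, such as a regression might produce:

$$Q(t)=N(t)+c(t)+\sum_{t_i\le t}w_{m_i}(t-t_i).\tag{5}$$

Let $w\triangleq\mathbb E_m\{w_m\}$. Call the rule *regular* if:

- $c$ and all $w_m$ are non-negative, non-increasing and absolutely continuous;
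- the $w_m$ are jointly measurable and integrable;
- $0<w(0)<\infty$ and $\int w<\infty$.

To a regular rule, associate the random walk $W_n$ started at $0$ with step distribution

$$\mathbb P\{W_1=-\Delta\}=\frac1{1+w(0)},\qquad\mathbb P\{W_1>a\}=\frac{w(a)}{1+w(0)},\quad a\ge0.$$

Let $\ell$ be the density of its first positive value, known as its ladder height. The total mass of $\ell$ is the probability that the walk ever becomes positive.

**Theorem 4.4** (Inversion)**.** *For every regular rule, there is exactly one law of a cascade under which $\mathbb E\{N(t+\Delta)\mid\mathcal H_t\}=Q(t)$ for all $t$. It is an MHPP with mean excitation function*

$$\phi(x)=\ell(x)+r\int_x^\infty\ell,\tag{6}$$

*where $r=0$ if $\int w\le\Delta$, and otherwise $r$ is the positive root of $e^{r\Delta}-1=r\hat w(r)$. In particular, $\gamma\le1$ if and only if $\int w\le\Delta$.*

The proof also gives $b$ and each $\phi_m$ explicitly. Thus a regular fixed-horizon rule has exactly one anytime extension that is consistent with some cascade.

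### 4.3. Sharpness of the Hypotheses

**Proposition 4.5.**

*(i) Suppose that $\int_0^\Delta\phi=0$ and that $b$ is a positive constant. Then an MHPP with a different law has the same forecast rule at horizon $\Delta$.*

*(ii) Let $\Gamma>1$, $\Delta>0$ and $J\in\mathbb N$. There are two unmarked Hawkes processes with different laws and identical forecast rules at all the horizons $\Delta,2\Delta,\dots,J\Delta$. Both have branching factor below $\Gamma$ and an excitation function that is positive on $[0,J\Delta]$.*

So one horizon suffices up to and including criticality. Just above criticality, arbitrarily many horizons can fail to suffice.

## 5. Single-Horizon Training

**Formulation.** Real cascades do not follow the model exactly. For a discount rate $\sigma\ge0$, define the *excess risk* at horizon $\tau$ by

$$\mathcal E_\tau\triangleq\int_0^\infty e^{-2\sigma t}\,\mathbb E\{e_\tau(t)^2\}\,dt.$$

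For square-integrable counts, $\mathbb E\{e_\tau(t)^2\}$ is the forecast's mean squared error minus that of the best possible predictor. The choice $\sigma=0$ suits cascades that die out, while $\sigma>0$ accommodates persistent streams.

**Theorem 5.1** (Horizon Transfer)**.** *Let a model satisfy A.3, and let $0\le\sigma<\sigma_0$, with $\sigma_0$ as in Lemma 4.2. For every cascade and every $\tau>0$,*

$$\mathcal E_\tau\le C_{\Delta\to\tau}^2\,\mathcal E_\Delta,\qquad C_{\Delta\to\tau}\triangleq\sup_{\operatorname{Re}z=\sigma}\left|\frac{K_\tau(z)}{K_\Delta(z)}\right|<\infty.\tag{7}$$

*If $b>0$ almost everywhere, no smaller constant is valid for all cascades. If $\sigma=0$ and $\psi\ge\psi_0>0$ on $[0,\Delta]$, then*

$$C_{\Delta\to\tau}\le\frac{2R(\tau)}{\Delta}\max\Big\{\tau,\frac2{\psi_0}\Big\}.\tag{8}$$

The constant can be computed from the model alone, and $\tau$ may be shorter or longer than $\Delta$.

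Discounting also gives a statement for finite observation durations. Suppose that $e_\Delta$ vanishes up to time $t_c$ and that $\mathbb E\{e_\Delta^2\}\le B$ afterwards. For $0<\sigma<\sigma_0$, Eq. (7) gives

$$\int_0^t\mathbb E\{e_\tau(s)^2\}\,ds\le\frac{B\,C_{\Delta\to\tau}^2}{2\sigma}\,e^{-2\sigma(t_c-t)}.$$

**Learning.** Applying the theorem in both directions yields a guarantee for training.

**Corollary 5.2.** *Take $\sigma=0$. Let $\Theta$ be a class of models with mark distribution $g$, each satisfying A.3 at horizons $\Delta$ and $\tau$. For any cascade, if $\theta^*$ minimizes $\mathcal E_\Delta$ over $\Theta$, then*

$$\mathcal E_\tau(\theta^*)\le C_{\Delta\to\tau}(\theta^*)^2\,C_{\tau\to\Delta}(\theta)^2\,\mathcal E_\tau(\theta)\qquad\text{for all }\theta\in\Theta.$$

By Eq. (8), the factor is uniformly bounded on any class whose mean excitation functions lie between two positive constants on $[0,\max\{\Delta,\tau\}]$.

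## 6. Tweet Popularity Prediction

The tweet model of Zhang et al. (2022) has $\phi_m(x)=\alpha m^\kappa e^{-\beta x}$. Hence $\phi(x)=\gamma\beta e^{-\beta x}$ and $\psi(x)=\gamma\beta e^{-\beta(1-\gamma)x}$. Theorems 4.3 and 5.1 apply at every horizon whenever $0<\gamma<\infty$.

Likelihood scores the intensity, which is the forecast at an infinitesimal horizon. The guarantee of Corollary 5.2 does not extend to it. To see this, take unit marks and the one-parameter subclass

$$b(x)=\phi(x)=\tfrac\beta2e^{-\beta x},\qquad\beta\in[1,2].\tag{9}$$

**Proposition 6.1** (Predictive versus Generative Training)**.** *Fix $\Delta,\tau>0$ and take $\sigma=0$. There are almost surely finite cascades $N^\epsilon$ for which the following hold in the class (9), as $\epsilon\downarrow0$.*

*(i) Every minimizer of $\mathcal E_\Delta$ has $\mathcal E_\tau=O(\epsilon)$.*

*(ii) Every maximizer of the expected log-likelihood of the complete cascade has $\mathcal E_\tau$ bounded away from zero.*

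In the example, each message is duplicated after a delay $\epsilon$. The class contains a model whose forecasts are almost exact, but the likelihood favors another model that better explains the short gaps.

## 7. Conclusion

For the usual self-exciting models, the conditional mean at one horizon determines the process and controls the excess risk at every other horizon. This gives rigorous support to predictive training, and shows that, at the population level, it needs only one horizon.

Our results concern population risks, with forecasts issued throughout calendar time. They do not address finite-sample error, or losses evaluated only at event times, as CASPER's is. Both are natural directions for further work.

## References

Bacry, E. and Muzy, J.-F. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Transactions on Information Theory*, 62(4):2184–2202, 2016.

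Blanchard, O. J. and Kahn, C. M. The solution of linear difference models under rational expectations. *Econometrica*, 48(5):1305–1311, 1980.

Chevillon, G. Direct multi-step estimation and forecasting. *Journal of Economic Surveys*, 21(4):746–785, 2007.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

Haimovich, D., Karamshuk, D., Leeper, T. J., Riabenko, E., and Vojnovic, M. Popularity prediction for social media over arbitrary time horizons. *PVLDB*, 15(4), 2022. arXiv:2009.02092.

Jacod, J. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 31:235–253, 1975.

McElroy, T. When are direct multi-step and iterative forecasts identical? *Journal of Forecasting*, 34:315–336, 2015.

Pólya, G. Über die Nullstellen gewisser ganzer Funktionen. *Mathematische Zeitschrift*, 2:352–383, 1918.

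Rudin, W. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

Somalwar, A., Lee, B. D., Pappas, G. J., and Matni, N. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.

Watanabe, S. On discontinuous additive functionals and Lévy measures of a Markov process. *Japanese Journal of Mathematics*, 34:53–70, 1964.

Widder, D. V. *The Laplace Transform*. Princeton University Press, 1941.

Zhang, X., Aravamudan, A., and Anagnostopoulos, G. C. Anytime information cascade popularity prediction via self-exciting processes. In *ICML*, PMLR 162, 2022.

## A. Proofs

We use the following known facts.

**F.1** (Jacod, 1975.) If a cascade satisfies A.2 and $N(t)-\int_0^t\lambda^*$ is an $\mathcal H_t$-martingale, then it has the law of the model's MHPP.

**F.2** (Landau's theorem; Widder, 1941, Ch. II, §5.) If the Laplace transform of a non-negative function has a finite abscissa of convergence, it cannot be continued analytically to a neighborhood of that real point.

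**F.3** (Paley–Wiener; Rudin, 1987, Thm. 19.2.) A function that is analytic on $\operatorname{Re}z<\sigma_0$, with uniformly bounded $L^2$ norms on vertical lines, equals $\int_0^\infty e^{zv}h(v)\,dv$ for some $h$ with $e^{\sigma_0v}h\in L^2$.

**F.4** (Feller, 1971, §§XII.2–3.) Consider a non-degenerate random walk with integrable steps. Let $H_+$ and $H_-$ be the possibly defective laws of its first positive and first non-positive values at times $n\ge1$. If $F$ is the step law, then
$$\delta_0-F=(\delta_0-H_+)*(\delta_0-H_-).$$
If the mean step is non-positive, $H_-$ has mass one. Otherwise, $H_-$ has mass less than one, while $H_+$ has mass one and finite mean.

### A.1. Proof of Proposition 3.1

If $\gamma\le1$, then $r=0$, and the claim follows from $R'=\psi\ge\phi$.

Let $\gamma>1$ and let $\phi$ be non-increasing. Put

$$\ell(x)\triangleq r\int_0^\infty e^{-rs}\big(\phi(x)-\phi(x+s)\big)\,ds\ge0.$$

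Since $\phi$ tends to zero, $\ell$ is positive wherever $\phi$ is, and in particular near $0$. Using $\hat\phi(r)=1$, we get $1-\hat\ell(z)=z(1-\hat\phi(z))/(z-r)$. Eq. (2) gives $\hat R(z)=1/\big(z(1-\hat\phi(z))\big)$. For large $z$, the transform of $R'-rR$ is therefore

$$(z-r)\hat R(z)-1=\frac{\hat\ell(z)}{1-\hat\ell(z)}.$$

Hence $R'-rR=\sum_{k\ge1}\ell^{*k}\ge\ell$ almost everywhere, which proves A.3. □

### A.2. Proof of Lemma 4.1

By uniqueness of two-sided Laplace transforms, Eq. (4) is equivalent to

$$k(-a)-\int_0^\Delta k(s)\phi(a+s)\,ds=\mathbf 1_{[-\Delta,0]}(a)-w(a)\qquad\text{for almost every }a\ge-\Delta.$$

On $[-\Delta,0]$, this says that $\tilde R(x)\triangleq k(\Delta-x)$ solves $\tilde R-\phi*\tilde R=1$ on $[0,\Delta]$. The unique integrable solution of this Volterra equation is $R$, so this part is equivalent to $k=k_\Delta$. On $(0,\infty)$, the identity then reads $w=T_\Delta\phi$. □

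### A.3. Proof of Lemma 4.2

By A.3, the absolutely continuous function $e^{rs}R(\Delta-s)/R(\Delta)$ is non-increasing on $[0,\Delta]$. It goes from $1$ to $p\triangleq e^{r\Delta}/R(\Delta)<1$. On $[0,\Delta)$, it is therefore the survival function of a random variable $X\in(0,\Delta]$. This variable has an atom of mass $p$ at $\Delta$ and a density of mass $1-p>0$. Thus

$$zK_\Delta(r+z)=R(\Delta)\big(\mathbb E\{e^{zX}\}-1\big).$$

For $\operatorname{Re}z\le0$ and $z\ne0$, we have $|\mathbb E\{e^{zX}\}|<1$. On the imaginary axis, this uses the density. Also $K_\Delta(r)>0$. So $K_\Delta(r+z)$ has no zeros in $\operatorname{Re}z\le0$.

Choose $\delta>0$ with $pe^{\delta\Delta}<1$. The density's contribution to $\mathbb E\{e^{zX}\}$ tends to zero as $|z|\to\infty$ in $\operatorname{Re}z\le\delta$, as one sees by approximating it in $L^1$ by step functions. Hence $|zK_\Delta(r+z)|$ is bounded below on that half-plane outside a disc.

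The disc contains finitely many zeros of the entire function $K_\Delta(r+z)$, all with positive real part. Decrease $\delta$ to exclude them and take $\sigma_0=r+\delta$. □

### A.4. Proof of Theorem 4.3

We need three lemmas. Let $M(t)\triangleq N(t)-\int_0^t\lambda^*$ and $n(t)\triangleq\mathbb E\{N(t)\}$. By A.2, $\mathbb E\{\lambda^*\}=b+\phi*dn$ almost everywhere. So $M$ has integrable variation on bounded intervals.

**Lemma A** (Residuals)**.** *For every cascade,*

$$e_\tau(t)=\mathbb E\Big\{\int k_\tau(s-t)\,dM(s)\,\Big|\,\mathcal H_t\Big\}.$$

*Proof.* Split the sum in Eq. (1) at time $t$ to obtain

$$\int k_\tau(s-t)\,dM(s)=N(t)-P_\tau(t)+\sum_{t<t_i\le t+\tau}(R-\phi_{m_i}*R)(t+\tau-t_i).$$

By A.2, replacing $\phi_{m_i}$ by $\phi$ in the last sum does not change its conditional expectation. After the replacement, each summand equals $1$ by Eq. (2). □

In particular, the bias vanishes on the model's MHPP, for which $M$ is a martingale.

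**Lemma B** (Growth)**.** *If $\mathcal E_\Delta<\infty$ for a discount rate $\sigma\ge0$, then $\int e^{-zt}dn(t)<\infty$ for every real $z>\max\{r,\sigma\}$.*

*Proof.* Let $w=T_\Delta\phi$, which is integrable and bounded by $\gamma R(\Delta)$. Taking expectations in the definition of the bias gives

$$n(t+\Delta)-n(t)=(w*dn)(t)+f(t),\qquad f\triangleq T_\Delta b+\mathbb E\{e_\Delta\}.\tag{10}$$

Since $T_\Delta b$ is bounded, the Cauchy–Schwarz inequality shows that $\hat f$ converges absolutely on $\operatorname{Re}z>\sigma$.

Put $B=1+\gamma R(\Delta)$, so that $n(t+\Delta)\le Bn(t)+|f(t)|$. For real $z>\sigma$, the finite integrals $I(L)\triangleq\int_0^Le^{-zt}n(t)\,dt$ satisfy

$$e^{z\Delta}\big(I(L)-I(\Delta)\big)\le B\,I(L)+\int_0^\infty e^{-zt}|f(t)|\,dt.$$

Hence $\hat n(z)<\infty$ once $e^{z\Delta}>B$. Transforming Eq. (10) and using Lemma 4.1 gives, for large $\operatorname{Re}z$,

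$$z\,K_\Delta(z)\big(1-\hat\phi(z)\big)\,\hat n(z)=e^{z\Delta}\int_0^\Delta e^{-zt}n(t)\,dt+\hat f(z).$$

The right side and the coefficient of $\hat n$ are analytic on $\operatorname{Re}z>\max\{r,\sigma\}$. The coefficient is positive at every real point there. By F.2, the abscissa of convergence of $\hat n$ is at most $\max\{r,\sigma\}$. Finally, $\int e^{-zt}dn(t)=z\hat n(z)$. □

**Lemma C** (Deconvolution)**.** *Assume A.3 and fix $\tau>0$. For each integer $j>\sigma_0$, there is a real function $h_j$ with $e^{\sigma_0v}h_j\in L^2(\mathbb R^+)$ and*

$$\int_0^\infty e^{zv}h_j(v)\,dv=\frac j{j-z}\,\frac{K_\tau(z)}{K_\Delta(z)},\qquad\operatorname{Re}z<\sigma_0.\tag{11}$$

*Let $\mu$ be a locally finite signed measure on $(0,\infty)$ with $\int e^{-\sigma's}|\mu|(ds)<\infty$ for some $\sigma'<\sigma_0$. Put $f_\tau(u)\triangleq\int k_\tau(s-u)\,\mu(ds)$. Then*

$$f_\tau(0)=\lim_{j\to\infty}\int_0^\infty h_j(v)f_\Delta(v)\,dv.\tag{12}$$

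*In particular, if $f_\Delta=0$ almost everywhere on $\mathbb R^+$, then $\mu=0$.*

*Proof.* Integration by parts gives

$$zK_\tau(z)=e^{z\tau}-R(\tau)+\int_0^\tau\psi(\tau-s)e^{zs}ds.\tag{13}$$

So $(1+|z|)|K_\tau(z)|$ is bounded on $\operatorname{Re}z\le\sigma_0$. By Lemma 4.2, $K_\tau/K_\Delta$ is bounded there too. Fact F.3 now provides $h_j$, which is real by conjugate symmetry.

Let $\rho_j(v)=je^{-jv}$ for $v\ge0$. Eq. (11) implies $h_j*k_\Delta=\rho_j*k_\tau$. This holds everywhere, since both sides are continuous. Moreover, $(|h_j|*k_\Delta)(s)=O(e^{-\sigma_0s})$. We may therefore integrate against $\mu$ and apply Fubini's theorem:

$$\int h_jf_\Delta=\int\rho_jf_\tau.$$

The function $f_\tau$ is $O(e^{\sigma'u})$. It is right-continuous at $0$, because $k_\tau$ is left-continuous. This proves Eq. (12).

If $f_\Delta=0$ almost everywhere, then $(R*\mu)(\tau)=f_\tau(0)=0$ for every $\tau>0$. By Eq. (2),

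$$\mu((0,\tau])=(R*\mu)(\tau)-(\phi*R*\mu)(\tau)=0.\qquad\square$$

*Proof of the theorem.* First suppose only that $\mathcal E_\Delta<\infty$ for some $0\le\sigma<\sigma_0$. Fix $t\ge0$ and a bounded $\mathcal H_t$-measurable variable $\xi$. Define $\mu$ by

$$\mu((0,s])=\mathbb E\{\xi\,(M(t+s)-M(t))\}.$$

Its variation is bounded by a constant multiple of the shift of $dn+(b+\phi*dn)\,ds$. By Lemma B, it satisfies the hypothesis of Lemma C for any $\sigma'\in(\max\{r,\sigma\},\sigma_0)$. By Lemma A, for every horizon $\tau$,

$$f_\tau(u)=\mathbb E\{\xi\,e_\tau(t+u)\},\qquad u\ge0.\tag{14}$$

Under the theorem's hypothesis, $\mathcal E_\Delta=0$. So $f_\Delta=0$ almost everywhere, and hence $\mu=0$. As $t$ and $\xi$ were arbitrary, $M$ is a martingale, and F.1 applies. □

### A.5. Proof of Theorem 4.4

**The mean excitation function.** The walk has mean step $(\int w-\Delta)/(1+w(0))$. Its first positive value has a density, since every upward step does. Let $D$ be the possibly defective law of the absolute value of its first non-positive value. It is supported on $[0,\Delta]$.

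A direct computation gives

$$(1+w(0))\big(\mathbb E\{e^{-zW_1}\}-1\big)=e^{z\Delta}-1-z\hat w(z).$$

Hence F.4 gives, for $\operatorname{Re}z\ge0$,

$$e^{z\Delta}-1-z\hat w(z)=(1+w(0))\big(1-\hat\ell(z)\big)\Big(\int e^{zx}D(dx)-1\Big).\tag{15}$$

If $\int w\le\Delta$, then $D$ has mass one. Otherwise its mass lies in $(0,1)$, and the right side of Eq. (15) has exactly one positive root. In both cases, the $r$ of the statement satisfies $\int e^{rx}D(dx)=1$.

Define $\phi$ by Eq. (6). By F.4, it is integrable, and

$$1-\hat\phi(z)=\big(1-\hat\ell(z)\big)\frac{z-r}{z}.$$

So $r$ is its growth rate, and $\gamma\le1$ exactly when $r=0$. For $0\le s\le\Delta$, put

$$k(s)\triangleq(1+w(0))\int_{[s,\Delta]}e^{r(x-s)}D(dx).$$

Then

$$\int_0^\Delta k(s)e^{zs}ds=(1+w(0))\,\frac{\int e^{zx}D(dx)-1}{z-r}.$$

Eq. (15) thus becomes Eq. (4). By Lemma 4.1, $k=k_\Delta$ and $T_\Delta\phi=w$. Consequently, for almost every $x\in[0,\Delta]$,

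$$e^{-rx}R(x)=(1+w(0))\,e^{-r\Delta}\int_{[\Delta-x,\Delta]}e^{ry}D(dy).$$

The right side is non-decreasing in $x$. Paths with one upward step followed by downward steps show that $D((0,\Delta))>0$. Since $R$ is continuous, A.3 follows.

**The marks and the base intensity.** Consider the law whose survival function on $(0,\Delta)$ is $k_\Delta/R(\Delta)$, with its remaining mass at $\Delta$. Let $U$ be its renewal measure, including the atom at zero. The renewal equation gives $k_\Delta*U=R(\Delta)$ almost everywhere on $\mathbb R^+$.

For an absolutely continuous $f$ that decreases to zero, define

$$Vf(a)\triangleq\frac1{R(\Delta)}\int\big(-f'(a+v)\big)\,U(dv)\ge0.$$

By Tonelli's theorem, $T_\Delta Vf(a)=\int_0^\infty(-f'(a+x))\,dx=f(a)$. Since $R\ge1$, this also gives $\int_a^{a+\Delta}Vf\le f(a)$, and hence $\int Vf\le f(0)+\Delta^{-1}\int f$. Set

$$\phi_m\triangleq Vw_m,\qquad b\triangleq V\big(c-c(\infty)\big)+\frac{c(\infty)}{K_\Delta(0)}.$$

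These functions satisfy A.1. We have $T_\Delta(\mathbb E_m\{\phi_m\}-\phi)=0$, so Lemma C gives $\mathbb E_m\{\phi_m\}=\phi$ almost everywhere. The resulting model therefore has $P_\Delta=Q$. Its MHPP proves existence, and Theorem 4.3 proves uniqueness. □

### A.6. Proof of Proposition 4.5

(i) Here $R=1$ on $[0,\Delta]$. Replacing $b$ by $b\,(1+\cos(2\pi t/\Delta))$ leaves $T_\Delta b$ unchanged, but changes the law of the first event time.

(ii) We exchange zeros between the two factors in Eq. (4). Rescale time so that $\Delta=1$. For small $\epsilon>0$, put $L=J+2$, $\zeta=\epsilon+2\pi\mathrm i$ and $\nu=\zeta+\epsilon^2$. Define

$$Z\triangleq\Big(1-\epsilon\,\frac{1-e^{-\nu L}}{\nu}\Big)\frac{\nu\epsilon}{\sinh(\nu\epsilon)},\qquad x_0\triangleq J+1-\frac{\arg Z}{2\pi},\qquad a\triangleq|Z|\,e^{x_0\operatorname{Re}\nu},$$

$$\phi^{(1)}\triangleq\epsilon\,\mathbf 1_{[0,L]}+\frac a{2\epsilon}\,\mathbf 1_{[x_0-\epsilon,\,x_0+\epsilon]}.$$

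Then $ae^{-\nu x_0}=Z$, which says that $\hat\phi^{(1)}(\nu)=1$. As $\epsilon\to0$, we have $Z\to1$, $x_0\to J+1$ and $\gamma^{(1)}\to1$.

For small $\epsilon$, the second summand of $\phi^{(1)}$ is supported in $(J,L)$. Thus $R(x)=e^{\epsilon x}$ on $[0,J]$, and so

$$K_n(\zeta)=K_n(\bar\zeta)=0,\qquad n=1,\dots,J.$$

Let

$$q(z)\triangleq\frac{(z-\zeta)(z-\bar\zeta)}{(z-\nu)(z-\bar\nu)}=1+\frac A{z-\nu}+\frac{\bar A}{z-\bar\nu},\qquad A=\frac{\epsilon^2(\epsilon^2+4\pi\mathrm i)}{4\pi\mathrm i}.$$

The function $G(x)\triangleq\int_0^\infty e^{-\nu s}\phi^{(1)}(x+s)\,ds$ vanishes for $x>L$ and satisfies $|G|\le\gamma^{(1)}$. Its transform is $(1-\hat\phi^{(1)}(z))/(z-\nu)$. Hence $\phi^{(2)}\triangleq\phi^{(1)}-2\operatorname{Re}(AG)$ satisfies

$$1-\hat\phi^{(2)}=\big(1-\hat\phi^{(1)}\big)\,q.$$

Since $|A|\le2\epsilon^2$, the function $\phi^{(2)}$ is positive on $[0,L]$ for small $\epsilon$. It vanishes beyond $L$, differs from $\phi^{(1)}$, and has $\gamma^{(2)}\to1$.

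Because $K_n(\zeta)=0$,

$$\frac{K_n(z)}{z-\zeta}=\int_0^ne^{zs}\int_s^ne^{\zeta(x-s)}k_n(x)\,dx\,ds,$$

and likewise for $\bar\zeta$. By partial fractions, $K_n/q$ has the form $\int_0^nk(s)e^{zs}ds$ with $k$ integrable. Moreover,

$$\big(1-\hat\phi^{(2)}\big)\frac{K_n}{q}=\big(1-\hat\phi^{(1)}\big)K_n.$$

By Lemma 4.1, the two excitation functions have the same forecast weights at horizon $n$. The weights are continuous, so they agree everywhere.

Take $b=\phi^{(1)}$ in the first model and $b=\phi^{(2)}$ in the second. The rules (3) then coincide at horizons $1,\dots,J$, while the first event times have different laws. □

### A.7. Proofs of Theorem 5.1 and Corollary 5.2

**The inequality.** The constant is finite by the proof of Lemma C. We may assume that $\mathcal E_\Delta<\infty$. Put

$$Y_j(t)\triangleq\int_0^\infty h_j(v)\,e_\Delta(t+v)\,dv.$$

By the Cauchy–Schwarz inequality, the integrand is integrable with respect to $dv\times\mathbb P$. Eqs. (12) and (14) give

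$$\mathbb E\{\xi\,e_\tau(t)\}=\lim_j\mathbb E\{\xi\,Y_j(t)\}$$

for all bounded $\mathcal H_t$-measurable $\xi$. Take $\xi=e_\tau(t)\mathbf 1\{|e_\tau(t)|\le L\}$, apply Cauchy–Schwarz, and let $L\to\infty$. This yields

$$\mathbb E\{e_\tau(t)^2\}\le\liminf_j\mathbb E\{Y_j(t)^2\}.$$

On each sample path, $e^{-\sigma t}Y_j(t)$ is the cross-correlation of $e^{\sigma v}h_j(v)\in L^1$ with $e^{-\sigma t}e_\Delta(t)$, which is almost surely in $L^2$. By Plancherel's theorem and Eq. (11),

$$\int_0^\infty e^{-2\sigma t}Y_j(t)^2dt\le\Big(\frac j{j-\sigma}\Big)^2C_{\Delta\to\tau}^2\int_0^\infty e^{-2\sigma t}e_\Delta(t)^2dt.$$

Taking expectations and applying Fatou's lemma proves Eq. (7).

**Optimality.** Suppose that $b>0$ almost everywhere and that $\mathcal E_\tau\le C^2\mathcal E_\Delta$ for all cascades. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R^+,e^{-2\sigma t}dt)$. Both $T_\tau$ and $T_\Delta$ are bounded on this space.

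Take a bounded, compactly supported $h$ with $|h|\le b$. Let the cascade be the MHPP with base intensity $b+h$ and the model's excitation functions. Its bias at each horizon $\tau$ is $T_\tau h$, so

$$\|T_\tau h\|\le C\,\|T_\Delta h\|.$$

Scalar multiples of such $h$ are dense. The inequality therefore extends to all real $h$ in the space, and then to complex $h$.

Now take $h(t)=e^{zt}\mathbf 1_{[0,L]}(t)$ with $\operatorname{Re}z=\sigma$. As $L\to\infty$, we have $\|T_\tau h\|^2=L|K_\tau(z)|^2+O(1)$, and likewise for $\Delta$. Hence $C\ge|K_\tau(z)/K_\Delta(z)|$.

**The explicit bound.** If $|\omega|\Delta\le2$, then $|K_\tau(\mathrm i\omega)|\le\tau R(\tau)$ and

$$|K_\Delta(\mathrm i\omega)|\ge\int_0^\Delta k_\Delta(s)\cos\big(\omega(s-\Delta/2)\big)\,ds\ge\Delta\cos1\ge\frac\Delta2.$$

If $|\omega|\Delta>2$, then Eq. (13) gives $|\omega K_\tau(\mathrm i\omega)|\le2R(\tau)$. Taking real parts in the same equation gives

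$$|\omega K_\Delta(\mathrm i\omega)|\ge\int_0^\Delta\psi(\Delta-s)(1-\cos\omega s)\,ds\ge\frac{\psi_0\Delta}2.$$

Together, these prove Eq. (8).

**The corollary.** By Eq. (7) and the minimality of $\theta^*$,

$$\mathcal E_\tau(\theta^*)\le C_{\Delta\to\tau}(\theta^*)^2\,\mathcal E_\Delta(\theta^*)\le C_{\Delta\to\tau}(\theta^*)^2\,\mathcal E_\Delta(\theta).$$

Apply Eq. (7) to $\theta$ with the two horizons exchanged. □

### A.8. Proof of Proposition 6.1

Let $S$ be the Hawkes process with base intensity $\frac14e^{-t}$ and excitation function $\frac12e^{-t}$, and let $s_j$ be its event times. Its mean intensity is $\frac14e^{-t/2}$, so $\mathbb E\{\sum_js_j\}<\infty$. Its total count is that of a subcritical Poisson branching process, so $\mathbb E\{S(\infty)^2\}<\infty$. Define

$$N^\epsilon(t)\triangleq S(t)+S(t-\epsilon),\qquad0\le\epsilon\le1.$$

For $\epsilon>0$, almost surely no two events of $S$ are exactly $\epsilon$ apart. Hence $N^\epsilon$ is a cascade, and it has the same history as $S$ up to null sets.

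**Forecasts.** The model with parameter $\beta$ has forecast weights $w_\beta(a)=(1-e^{-\beta\tau/2})e^{-\beta a}$. Write $P^{\epsilon,\beta}$ for its rule (3) evaluated on $N^\epsilon$, counting multiplicities when $\epsilon=0$. Doubling the conditional mean of $S$ gives $\mathbb E\{N^0(t+\tau)\mid\mathcal H_t\}=P^{0,1}(t)$. The bias on $N^\epsilon$ is therefore

$$\mathbb E\{(N^\epsilon-N^0)(t+\tau)\mid\mathcal H_t\}+\big(P^{0,\beta}-P^{\epsilon,\beta}\big)(t)+\big(P^{0,1}-P^{0,\beta}\big)(t).$$

Delaying one event by $\epsilon$ changes the count and the forecast by $O(\sqrt\epsilon)$ in $L^2(dt)$, uniformly in $\beta\in[1,2]$. Since $\mathbb E\{S(\infty)^2\}<\infty$, the first two terms have norm $O(\sqrt\epsilon)$ in $L^2(dt\times\mathbb P)$.

The third term vanishes for $\beta=1$. Applying this at horizon $\Delta$ gives $\mathcal E_\Delta(1)=O(\epsilon)$. Eq. (8) bounds $C_{\Delta\to\tau}$ uniformly over the class, so (i) follows from Theorem 5.1.

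On the event $S(\infty)=0$, which has probability $e^{-1/4}$, the third term equals $w_1-w_\beta$. Hence, for each $\delta\in(0,1)$,

$$\liminf_{\epsilon\downarrow0}\ \inf_{\beta\in[1+\delta,2]}\mathcal E_\tau(\beta)>0.\tag{16}$$

**Likelihood.** The log-likelihood is $\sum_i\log\lambda^*(t_i)-\int_0^\infty\lambda^*$. Its second term equals $(1+2S(\infty))/2$ and does not depend on $\beta$. Put

$$Y_\beta(t)\triangleq e^{-\beta t}+2\sum_{s_j<t}e^{-\beta(t-s_j)}.$$

As $\epsilon\downarrow0$, the expected log-likelihood converges uniformly on $[1,2]$, up to an additive constant, to the continuous function

$$\mathcal L(\beta)\triangleq\mathbb E\Big\{\sum_j\big[2\log\beta+\log Y_\beta(s_j)+\log(1+Y_\beta(s_j))\big]\Big\}.$$

Indeed, convergence is uniform on each sample path. At both copies of $s_j$, the quantity $2\lambda^*/\beta$ lies between $e^{-2(s_j+1)}$ and $1+2S(\infty)$, so dominated convergence applies.

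Let $Z_\beta\triangleq-\partial_\beta Y_\beta$. We have $0<Z_\beta(t)\le tY_\beta(t)$ for $t>0$, which justifies differentiating under the expectation. Since $S$ has intensity $Y_1/4$,

$$\begin{aligned}\mathcal L'(1)&=\mathbb E\Big\{\sum_j\Big[2-\frac{Z_1}{Y_1}-\frac{Z_1}{1+Y_1}\Big](s_j)\Big\}\\&>2\,\mathbb E\Big\{\sum_j\Big[1-\frac{Z_1}{Y_1}\Big](s_j)\Big\}=\frac12\,\mathbb E\Big\{\int_0^\infty(Y_1-Z_1)\,dt\Big\}=0.\end{aligned}$$

The last equality holds because $\int_0^\infty(1-x)e^{-x}dx=0$.

Thus $\beta=1$ does not maximize $\mathcal L$. By uniform convergence, there is $\delta>0$ such that, for small $\epsilon$, all maximizers of the expected log-likelihood lie in $[1+\delta,2]$. Eq. (16) then proves (ii). □
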